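# Hardness of Improper Learning and Likelihood Evaluation for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a fully observed Ising model can be learned in total variation in polynomial time, when the learner may output *any* efficiently computable energy function. Under a standard assumption on bilinear groups, we show that it cannot. The result holds for zero-field models on $N$ spins with degree three and any width $\omega(\log N)$, and it excludes error $1-N^{-c}$ for every constant $c$. It holds even if the learner is given the graph and a program that samples from the target. Width $O(\log N)$ is known to be tractable, so the threshold is tight. We then show that learning *normalized* probabilities becomes hard at every constant width above one, which is also tight. At those widths, the parameters and samples together do not suffice for estimating the log-partition function within $N^{1-\delta}$. Finally, every Ising model is efficiently learnable if the output may contain hidden spins.

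## 1. Introduction

Distribution learning seeks a model that gives nearly the right probability to every event. For Ising models, the statistical side of this task is understood. With no restriction on the couplings, $O(N^2/\varepsilon^2)$ samples suffice for total variation error $\varepsilon$, and $O(N/\varepsilon^2)$ suffice on a known graph of bounded degree (Devroye et al., 2020).

The difficulty is computation. Efficient algorithms are known for trees (Daskalakis & Pan, 2021), for spin glasses in a range of temperatures (Chandrasekaran & Klivans, 2025) and under spectral conditions (Anari et al., 2024). For models of $\ell_1$-width $\gamma$, Klivans & Meka (2017) learn all probabilities within a factor $1\pm\varepsilon$ in time $\mathrm{poly}(N,e^{\gamma},1/\varepsilon)$, and their output is an Ising model. Exponential dependence on $\gamma$ is necessary for recovering the graph (Santhanam & Wainwright, 2012), but that statistical obstacle disappears in total variation. Daskalakis et al. (2025) ask whether a polynomial-time algorithm can always find an Ising model close to the one that generated the data.

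Hardness for learners that must output an Ising model would leave a broader question open, because a larger hypothesis class often removes computational barriers. A learner could fit a higher-order Markov random field, a restricted Boltzmann machine or a neural energy function. In this paper, we rule out all of these at once.

Earlier lower bounds address other tasks. Parameter estimation is hard when only the sufficient statistics are available (Bresler et al., 2014). Hardness is also known for targets with hidden variables (Bogdanov et al., 2008), for noisy parities, which are interactions of high order (Kearns et al., 1994), and for identity testing (Bezáková et al., 2020). Reductions for the partition function (Sly, 2010; Galanis et al., 2024) do not supply the algorithm with samples. Koehler et al. (2023) show that score matching is statistically inefficient on distributions with bottlenecks, which does not exclude other estimators.

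The closest work is that of Risteski & Vuong (2026). They give cryptographic hardness of learning to *sample*, for bounded-width models whose parameters are easy to learn. Our first result is the reverse separation: sampling is easy, and no accurate energy function can be found. Our proof uses sets that are easy to sample and to recognize, but whose size is computationally hidden. An accurate energy function has to compensate for these sizes, and so reveals them.

Our second result concerns likelihood evaluation. We show that samples do not make the partition function tractable at any constant width above one. We complement both lower bounds with a short positive result for hypotheses with hidden spins. Table 1 gives the resulting classification.

*Table 1. Polynomial-time learning in total variation, by type of output. Both lower bounds use Assumption 4.*

| Output | Tractable | Intractable |
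|---|---|---|
| Normalized probabilities | constant width $<1$ (known) | constant width $>1$ (Theorem 10) |
| Any energy circuit | width $O(\log N)$ (known) | width $\omega(\log N)$, degree 3 (Theorem 8) |
| Ising model with hidden spins | all models (Theorem 11) | none |

## 2. Our Learning Problem

This section defines the problem, proves two probabilistic bounds and introduces the sets of hidden size.

### 2.1. Problem Setup

An Ising model on $x\in\{-1,+1\}^N$ is a distribution

$$P(x)=\frac{e^{H(x)}}{Z},\qquad H(x)=\sum_{i<j}W_{ij}x_ix_j+\sum_i b_ix_i ,$$

where $W$ is symmetric with zero diagonal. Its graph has an edge for each nonzero coupling, and its *width* is $\max_i(\sum_j|W_{ij}|+|b_i|)$. It has *zero field* if $b=0$. The *overlap* of two distributions is $\sum_x\min(P(x),Q(x))=1-\mathrm{TV}(P,Q)$.

**Definition 1.** *An* energy circuit *is a Boolean circuit that maps $x$ to a number $g(x)\in\mathbb Q\cup\{-\infty\}$, not identically $-\infty$. It represents the distribution $Q_g(x)=e^{g(x)}/S_g$, where $S_g=\sum_x e^{g(x)}$. It is an* evaluator *if $1/2\le S_g\le2$.*

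A learner is a randomized classical algorithm with access to independent samples from $P$. A learner that outputs an energy circuit is not required to compute $S_g$ or to sample from $Q_g$.

Our constructions are indexed by a security parameter $\lambda$, which we take sufficiently large. Their sizes depend only on $\lambda$ and are polynomial in it. *Negligible* means $\lambda^{-\omega(1)}$. Two distributions are *indistinguishable* if every polynomial-time test has negligible advantage between them. We suppress the negligible errors caused by rounding real parameters and sampling probabilities to polynomially many bits. Logarithms are natural.

### 2.2. Bounds

First, a noticeable overlap forces the two largest likelihood ratios in a sample to be within a polynomial factor of each other.

**Lemma 2.** *Let $P$ have full support and overlap at least $\tau>0$ with $Q$. Draw $R=2\lceil\lambda/\tau\rceil$ independent samples from $P$. With probability at least $1-1/\lambda-2e^{-\lambda/2}$, the two largest of the $R$ ratios $Q(x)/P(x)$ lie in $[\tau/2,\lambda R]$.*

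*Proof.* We have
$$\tau\le\mathbb E_P\min(1,Q/P)\le\tau/2+P(Q/P\ge\tau/2).$$
Hence each half of the sample contains a ratio of at least $\tau/2$, except with probability $e^{-\lambda/2}$. Since $\mathbb E_P[Q/P]=1$, Markov's inequality and a union bound show that some ratio exceeds $\lambda R$ with probability at most $1/\lambda$. □

Second, random weights rarely produce a near tie. This is the isolation lemma of Mulmuley et al. (1987), with real offsets.

**Lemma 3.** *Fix distinct $s^{(1)},\dots,s^{(R)}\in\{0,1\}^k$ and offsets $\alpha_j\in\mathbb R\cup\{-\infty\}$. Let $w$ be uniform on $I^k$, where $I$ is a finite set of integers. The probability that the two largest scores $\alpha_j+\langle w,s^{(j)}\rangle$ are finite and differ by less than $1/2$ is at most $k/|I|$.*

*Proof.* For a coordinate $i$, let $M_{i0}$ be the largest score with $s_i^{(j)}=0$, and let $M_{i1}+w_i$ be the largest with $s_i^{(j)}=1$. Neither $M_{i0}$ nor $M_{i1}$ depends on $w_i$. On the stated event, the two best vectors differ in some coordinate $i$, and then $|M_{i1}+w_i-M_{i0}|<1/2$. Given the other coordinates, at most one integer $w_i$ satisfies this inequality. Sum over $i$. □

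### 2.3. Hiding the Size of a Set

A bilinear group generator outputs groups $G_1,G_2,G_T$ of a common $\lambda$-bit prime order $p$, generators of $G_1$ and $G_2$, and a nondegenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique encodings of fixed length. Membership, the group operations and the bilinear map are computable in deterministic polynomial time. For a matrix $M$ over $\mathbb F_p$, we write $[M]_i$ for the generator of $G_i$ raised to each entry of $M$. All tests receive the group description.

**Assumption 4.** *There are a bilinear group generator and a constant integer $\rho\ge1$ with the following property. For $i=1,2$, the distributions of $[M]_i$ for a uniform $(\rho+1)\times(\rho+1)$ matrix of rank $\rho$, and for a uniform one of rank $\rho+1$, are indistinguishable.*

This follows from the $\rho$-Linear assumption in $G_1$ and $G_2$ (Naor & Segev, 2009). In particular, either the symmetric external Diffie–Hellman assumption ($\rho=1$) or the decision linear assumption ($\rho=2$) suffices.

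**Definition 5.** *For $a+b\le d$, let $\mathcal D(a,b)$ be the distribution of $([X]_1,[Y]_2)$, where*
$$X=B\,\mathrm{diag}(I_a,0)\,U,\qquad Y=B^{-\mathsf T}\mathrm{diag}(0,I_b)\,V,$$
*and $B,U,V$ are independent and uniform in $\mathrm{GL}_d(\mathbb F_p)$. A* key of rank $w$ *is a draw from $\mathcal D(w,d-w)$. Its set is*
$$A=\{[y]_1: y\in\mathbb F_p^d,\ Y^{\mathsf T}y=0\}.$$

The next lemma uses the dual-basis and rank-hiding techniques of pairing-based cryptography (Okamoto & Takashima, 2009; Brakerski et al., 2010).

**Lemma 6.** *Let $d$ and $k$ be polynomial in $\lambda$, and let $I=\{\rho,\dots,d-\rho\}$.*

i. *The set of a key of rank $w$ has $p^w$ elements. Given the key, we can test membership in it and sample it uniformly in polynomial time.*

ii. *For $w\in I^k$, let $K(w)$ consist of $k$ independent keys of ranks $w_1,\dots,w_k$ in the same groups. Under Assumption 4, for every efficiently samplable pair $w,w'\in I^k$, the distributions $(w,K(w))$ and $(w,K(w'))$ are indistinguishable.*

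*Proof.* We have $Y^{\mathsf T}X=0$, and the ranks of $X$ and $Y$ sum to $d$. Thus $\ker Y^{\mathsf T}$ is the column space of $X$, which has dimension $w$. The bilinear map tests each equation in $Y^{\mathsf T}y=0$. For uniform $u\in\mathbb F_p^d$, the vector $[Xu]_1$ is uniform in $A$ and is computable from $[X]_1$. This proves Claim i.

For Claim ii, we first compare $\mathcal D(a,b)$ with $\mathcal D(a+1,b)$, where $a\ge\rho$ and $a+b<d$. Given a challenge $[M]_1$ from Assumption 4, draw $B,U,V$ and compute $([X]_1,[Y]_2)$ for
$$X=B\,\mathrm{diag}(I_{a-\rho},M,0)\,U,\qquad Y=B^{-\mathsf T}\mathrm{diag}(0,I_b)\,V.$$
Let $a'=a-\rho+\mathrm{rank}\,M$, which is $a$ or $a+1$. We can write
$$\mathrm{diag}(I_{a-\rho},M,0)=C_1\,\mathrm{diag}(I_{a'},0)\,C_2,$$
where $C_1$ and $C_2$ are block diagonal, each with an invertible block of size $a+1$ followed by an identity block. Since $a+1\le d-b$, the matrix $C_1^{-\mathsf T}$ leaves $\mathrm{diag}(0,I_b)$ unchanged. Hence $(X,Y)$ has the form in Definition 5, with matrices $BC_1$, $C_2U$ and $V$. For each fixed $M$ these are independent and uniform, so the output has distribution $\mathcal D(a',b)$.

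It follows that $\mathcal D(a,b)$ and $\mathcal D(a+1,b)$ are indistinguishable. Exchanging the groups and reversing the coordinates gives the same conclusion for $\mathcal D(a,b)$ and $\mathcal D(a,b+1)$ when $b\ge\rho$.

For $j,j+1\in I$, keys of ranks $j$ and $j+1$ are therefore both one such step away from $\mathcal D(j,d-j-1)$. At most $2kd$ steps lead from $K(w)$ to $K(w')$. A hybrid argument, which samples $w,w'$ and embeds the challenge at a random step, proves Claim ii. □

## 3. Hardness of Learning

We now encode these sets in Ising models and prove the two lower bounds.

### 3.1. Construction

Consider a circuit with two-input AND gates and negations. Introduce a $\pm1$ variable for each input and each AND gate, and one *reference* variable $o$. A variable represents the bit 0 if it equals $o$, and the bit 1 otherwise. Negation is a change of sign, and the constants are $\pm o$.

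For a gate with input literals $\xi,\eta$ and output $\zeta$, require each of the triples
$$(-\zeta,\xi,o),\qquad(-\zeta,\eta,o),\qquad(-\xi,-\eta,\zeta)$$
to be not all equal. The first two constraints say that output 1 forces both inputs to be 1. Given these, the third says that two inputs equal to 1 force output 1. Finally, require the output literal of the circuit to differ from $o$.

Call an assignment *valid* if it meets all constraints. Each accepted input has exactly two valid assignments, which differ by a global sign, and rejected inputs have none.

We make this encoding robust by the expander replacement of Papadimitriou & Yannakakis (1991). We use the following fact (Morgenstern, 1994). For some constant $c_0>0$ and every $t$, one can construct in time $\mathrm{poly}(t)$ a 3-regular graph with at least $t$ vertices, in which every set $S$ of at most half the vertices has at least $c_0|S|$ outgoing edges.

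**Lemma 7.** *There is an absolute constant $C\ge1$ with the following property. Given a circuit with $v$ variables as above and an integer $r\ge1$, we can construct, in time polynomial in $r$ and the circuit size, a function*
$$E(x)=e_0+\sum_{i<j}e_{ij}x_ix_j,\qquad |e_{ij}|\le1/2,$$
*with nonnegative integer values and a graph of maximum degree 3. Its spins are partitioned into $v$ clouds, one per variable, each containing at least $r$ spins of degree 2. For $a\in\{\pm1\}^v$, let $\hat a$ give every spin the value of its variable. Then:*

i. *$E(x)=0$ if and only if $x=\hat a$ for a valid $a$.*

ii. *For every $x$ there is an $a$ such that the Hamming distance from $x$ to $\hat a$ is at most $CE(x)$, and either $a$ is valid or $r\le CE(x)$.*

*Proof.* For each variable, take a sufficiently large expander and subdivide every edge. Call the new vertices *ports*. Make $r$ copies of each constraint. For each literal in each copy, add a fresh spin to the cloud of its variable and join it to an unused port of that cloud. Leave at least $r$ ports of each cloud unused.

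Give every edge constructed so far the penalty $(1-x_ix_j)/2$. Give each copy of a constraint the penalty $(1+l_1l_2+l_1l_3+l_2l_3)/4$ or $(1+l_1l_2)/2$, where the $l_i$ are its fresh spins with the signs of the literals. Each penalty is the indicator of a violation. Let $E$ be their sum. The degree bound, the coefficient bound and Claim i follow.

Suppose that $u$ equality edges of one cloud are violated. At most $u$ edges of the original expander then join unequal spins, so all but $u/c_0$ of the original vertices share a value. Assign this value to the variable. Every spin of the cloud is joined to an original vertex by a path of at most two equality edges. If the spin has the other value, then that vertex is exceptional or the path contains a violated edge. An exceptional vertex accounts for at most seven spins, and a violated edge for at most two. Summing over clouds, the distance $t$ from $x$ to $\hat a$ is at most $(7/c_0+2)E(x)$.

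If $a$ violates a constraint, each of the $r$ disjoint copies of that constraint is violated by $x$ or contains a spin where $x\ne\hat a$. Thus $r\le E(x)+t$. Take $C=7/c_0+3$. □

### 3.2. Lower Bound for Energy Circuits

Our main result is the following.

**Theorem 8.** *Suppose Assumption 4 holds. Let $\gamma(N)$ be computable in time $\mathrm{poly}(N)$, with $\gamma(N)/\log N\to\infty$. There is an efficiently samplable distribution over zero-field Ising models $P$, with $N=\mathrm{poly}(\lambda)$ spins, maximum degree 3 and width at most $\gamma(N)$, such that for every constant $c>0$ and every polynomial-time learner that outputs an energy circuit $g$,*
$$\Pr\big[\mathrm{TV}(P,Q_g)\le1-N^{-c}\big]\le 2/\lambda+\lambda^{-\omega(1)}.$$
*This holds even if the learner receives the graph, all couplings outside one matching, and a circuit that samples from $P$ with negligible total variation error.*

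*Proof.* We define the model, construct a sampler from the keys alone, and then turn a learner into a test for the ranks.

*The model.* Set $k=\lambda$, $d=\lambda^2+2\rho-1$ and $J=d\lambda$. The set $I$ of Lemma 6 then has $\lambda^2$ elements. Draw $w$ uniformly from $I^k$, and draw keys $K(w)$ with sets $A_1,\dots,A_k$.

Consider the circuit with inputs $(s_i,y_i)_{i\le k}$ that accepts when, for every $i$, either $s_i=0$ and $y_i$ is the zero string, or $s_i=1$ and $y_i$ encodes an element of $A_i$. It accepts exactly $p^{\langle w,s\rangle}$ inputs with a given selector vector $s\in\{0,1\}^k$. Apply Lemma 7 with $r=v+kJ$, and let $N$ be the number of spins.

For each $i$, add a set $\mathcal M_i$ of $J$ edges between the cloud of $s_i$ and the reference cloud. Use distinct spins of degree 2, so that the added edges form a matching. With $\kappa=2\gamma(N)/3$, define
$$P(x)\propto e^{-\kappa E(x)+G(x)},\qquad G(x)=\sum_{i=1}^k\frac{w_i\log p}{2J}\sum_{\{u,u'\}\in\mathcal M_i}x_ux_{u'} .$$
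The couplings in $G$ lie in $(0,1/2]$. Hence the model has zero field, maximum degree 3 and width at most $3\kappa/2=\gamma(N)$. Moreover, $|G|\le kJ/2$, and flipping one spin changes $G$ by at most 1. Given the keys, only the couplings in $G$ require knowledge of $w$.

When $E(x)=0$, every product $x_ux_{u'}$ on $\mathcal M_i$ equals $1-2s_i$. Therefore
$$P(x)\propto p^{-\langle w,s(x)\rangle}\quad\text{on }\{E=0\}.\tag{1}$$

*The sampler.* Draw $s$ uniformly. For each $i$ with $s_i=1$, draw $y_i$ uniformly from $A_i$, and set the other $y_i$ to zero. Evaluate the circuit, choose the reference sign uniformly, and output the resulting $\hat a$. By Lemma 6, this procedure $\mathcal S$ needs only the keys. By eq.(1), its distribution is $P$ conditioned on $E=0$.

We next show that $P(E>0)$ is negligible. Let $Z_0\ge e^{-kJ/2}$ be the total weight of $\{E=0\}$. Associate with each $x$ an assignment $a$ as in Lemma 7, and let $t$ be the distance from $x$ to $\hat a$. At most $N^t$ configurations have a given pair $(a,t)$.

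If $a$ is valid and $E(x)>0$, then $t\ge1$ and the weight of $x$ is at most $e^{G(\hat a)+t-\kappa t/C}$. If $a$ is invalid, then $E(x)\ge(t+r)/(2C)$. Summing both kinds of weights and dividing by $Z_0$ gives
$$P(E>0)\le\sum_{t\ge1}\big(Ne^{1-\kappa/C}\big)^t+2^ve^{kJ-\kappa r/(2C)}\sum_{t\ge0}\big(Ne^{-\kappa/(2C)}\big)^t .$$
The first term is negligible because $\kappa/\log N\to\infty$ and $N\ge\lambda$. For large $\lambda$, the last sum is at most 2 and $\kappa\ge4C$, so the second term is at most $2e^{-r}$. Thus polynomially many samples from $P$ can be replaced by outputs of $\mathcal S$ at negligible cost.

*The test.* Fix a learner and let $\tau=N^{-c}$. The test receives a vector $w\in I^k$ and $k$ keys, whose ranks may or may not be $w$. From the keys alone, it builds the graph, the couplings outside the matching and the sampler $\mathcal S$. It runs the learner on these and on samples from $\mathcal S$, obtaining $g$.

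The test then draws $R=2\lceil\lambda/\tau\rceil$ fresh samples $x^{(j)}$ from $\mathcal S$ and forms the scores
$$\alpha_j+\langle w,s(x^{(j)})\rangle ,$$
where $\alpha_j$ is $g(x^{(j)})/\log p$ computed within $1/10$. It accepts if the selector vectors are distinct and the two largest scores are finite and differ by less than $1/2$. It runs in polynomial time.

Suppose first that the input is $(w,K(w))$. By eq.(1), each score is within $1/10$ of
$$\frac{1}{\log p}\log\frac{Q_g(x^{(j)})}{P(x^{(j)})}+\text{a constant independent of }j .$$
If $P$ and $Q_g$ have overlap at least $\tau$, then on the event of Lemma 2 the two largest scores are finite and differ by at most
$$\frac15+\frac{\log(2\lambda R/\tau)}{\log p}=\frac15+o(1).$$
The selector vectors are distinct except with probability $R^22^{-\lambda}$. Hence the acceptance probability is at least the learner's success probability minus $1/\lambda+\lambda^{-\omega(1)}$.

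Suppose instead that the input is $(w,K(w'))$, with $w'$ an independent copy of $w$. The offsets and selector vectors are now independent of $w$. By Lemma 3, the test accepts with probability at most $k/|I|=1/\lambda$.

By Lemma 6, the two acceptance probabilities differ negligibly, which proves the bound. □

An Ising model is itself an energy circuit, so Theorem 8 gives a conditional negative answer to the question of Daskalakis et al. (2025). With unlimited computation, the same targets are learnable from $O(N/\varepsilon^2)$ samples. The width cannot be lowered to $O(\log N)$, where the algorithm of Klivans & Meka (2017) runs in polynomial time.

### 3.3. Lower Bound for Evaluators

At constant width, the parameters can be learned efficiently and only the normalization remains. Below width one, Glauber dynamics mixes rapidly for the model and all its conditionings (Hayes, 2006), so $Z$ can be approximated by the reduction of Jerrum et al. (1986). Applied to accurately learned parameters, this gives an evaluator.

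To prove hardness above width one, we replace each spin by a Curie–Weiss block. Phase gadgets originate in the hardness of counting (Sly, 2010), and Curie–Weiss blocks were used for this purpose by Galanis et al. (2024). As in the setting of Risteski & Vuong (2026), our reduction must also produce samples. We obtain negligible sampling error by rejection sampling.

Fix $\beta>1$, and let $\mu\in(0,1)$ solve $\mu=\tanh(\beta\mu)$. For odd $\ell$, let $\nu=e^{H_\beta}/Z_\beta$ be the distribution on $\{\pm1\}^\ell$ with $H_\beta(z)=\frac\beta\ell\sum_{i<j}z_iz_j$. Write $\bar z$ for the average of the entries of $z$.

**Lemma 9.** *Let $F(\sigma)=f_0+\sum_{u<u'}f_{uu'}\sigma_u\sigma_{u'}$ on $n$ spins, and let $\pi=e^F/Z_F$. Let $L\ge\max(n,\lambda,\sum|f_{uu'}|)$, and let $\ell\ge L^5$ be odd and polynomial in $\lambda$. On $n$ blocks of $\ell$ spins, define $P=e^H/Z$ by*
$$H(z)=\sum_{u=1}^nH_\beta(z_u)+F(\bar z_1/\mu,\dots,\bar z_n/\mu).$$

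i. *$P$ is a zero-field Ising model of width at most $\beta+L/(\mu^2\ell)$.*

ii. *$Z$ is within a factor 3 of $(Z_\beta/2)^nZ_F$.*

iii. *Given $F$ and $\lambda$ independent samples from $\pi$, we can sample from $P$ in polynomial time with negligible error.*

*Proof.* The coefficient $f_{uu'}$ gives each spin of block $u$ a total of $\ell$ couplings of size $|f_{uu'}|/(\mu\ell)^2$. This proves Claim i.

We next bound the fluctuations of one block. Let $\varphi(m)=\beta m^2/2+h((1+m)/2)$, where $h$ is the binary entropy. Up to a common normalization, $\nu(\bar z=m)$ lies between $e^{\ell\varphi(m)}/(\ell+1)$ and $e^{\ell\varphi(m)}$ for every attainable $m$. The derivative $\varphi'(m)=\beta m-\operatorname{artanh}m$ is strictly concave on $[0,1)$ and vanishes at $0$ and $\mu$. Thus $\mu$ is the unique maximizer of $\varphi$ on $[0,1]$, and $\varphi''(\mu)<0$. By compactness and symmetry,
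$$\varphi(m)\le\varphi(\mu)-c_\beta(|m|-\mu)^2\quad\text{on }[-1,1]$$
for some $c_\beta>0$. Some attainable $m$ is within $2/\ell$ of $\mu$, so
$$\nu\big(\,\big||\bar z|-\mu\big|>\ell^{-1/4}\big)\le e^{-\Omega(\sqrt\ell)}.\tag{2}$$

Let $\sigma_u(z)$ be the sign of $\bar z_u$. Define $Q$ by drawing $\sigma\sim\pi$ and then drawing each block from $\nu$ conditioned on its sign being $\sigma_u$. Each sign has $\nu$-probability $1/2$, so $Q(z)=\pi(\sigma(z))\prod_u2\nu(z_u)$. With $\Delta(z)=F(\bar z_1/\mu,\dots,\bar z_n/\mu)-F(\sigma(z))$, we obtain
$$P=\frac{Qe^\Delta}{\mathbb E_Qe^\Delta},\qquad Z=(Z_\beta/2)^nZ_F\,\mathbb E_Qe^\Delta .$$

Let $\mathcal T$ be the event that every $|\bar z_u|$ is within $\ell^{-1/4}$ of $\mu$. On $\mathcal T$ we have $|\Delta|\le3L\ell^{-1/4}/\mu\le\log2$ for large $\lambda$. Everywhere we have $|\Delta|\le2L/\mu^2$. The variable $|\bar z_u|$ has the same distribution under $Q$ as under $\nu$, so eq.(2) gives
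$$\mathbb E_Q\big[(1+e^\Delta)1_{\mathcal T^c}\big]\le2n\exp\big(2L/\mu^2-\Omega(L^{5/2})\big),$$
which is negligible. Hence $\mathbb E_Qe^\Delta\in[1/3,3]$, which proves Claim ii, and $P(\mathcal T^c)$ is negligible.

For Claim iii, extend each sample from $\pi$ to a sample from $Q$. This is efficient, since a block is uniform given its average and the average has at most $\ell+1$ values. Accept the proposal with probability $1_{\mathcal T}\,e^\Delta/2$. Each trial succeeds with probability at least $1/5$, and the first accepted proposal has distribution $P(\cdot\mid\mathcal T)$. All $\lambda$ trials fail with probability at most $(4/5)^\lambda$. □

**Theorem 10.** *Suppose Assumption 4 holds, and fix $\gamma>1$, $\delta\in(0,1)$ and $c>0$. Consider algorithms that receive the parameters of a zero-field Ising model of width at most $\gamma$, together with independent samples from it. For each of the following tasks, no such polynomial-time algorithm succeeds with probability at least $2/3$ on every model:*

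i. *estimating $\log Z$ within $N^{1-\delta}$;*

ii. *estimating the entropy within $N^{1-\delta}$;*

iii. *finding an evaluator $g$ with $\mathrm{TV}(P,Q_g)\le1-N^{-c}$.*

*Proof.* Take $d=2\rho+1$ and one key of rank $w\in\{\rho,\rho+1\}$. Apply Lemma 7 with $r=1$ to the membership circuit of its set, and let $n$ be the number of spins. Put $F=-(n+\lambda)E$. There are $2p^w$ configurations with $E=0$, so
$$2p^w\le Z_F\le2p^w+e^{-\lambda}.$$
By Lemma 6, the key lets us sample these configurations uniformly, and hence sample from $\pi$ with negligible error.

Apply Lemma 9 with $\beta=(1+\gamma)/2$ and $L=n(n+\lambda)$. We obtain a model on $N_0$ spins, of width at most $\gamma$ for large $\lambda$. The key determines its parameters and provides a sampler with negligible error. Its log-partition function is within 2 of $\Theta+w\log p$. Here $\Theta$ collects $n\log(Z_\beta/2)$, $\log2$ and the effect of dropping the constant term of $F$, and it is computable from the key.

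Take $t=N_0^{\lceil1/\delta\rceil}$ disjoint copies of this model. Then $N=tN_0$ satisfies $N^{1-\delta}\le t$, and
$$|\log Z-t\Theta-tw\log p|\le2t .$$
Once $\log p>8$, an estimate of $\log Z$ within $2N^{1-\delta}$ determines $w$. By Lemma 6, no efficient algorithm finds such an estimate with probability $2/3-o(1)$ for both ranks. This excludes task i.

The entropy equals $\log Z-\mathbb E_PH$. Since $|H|\le\gamma N$, polynomially many samples estimate $\mathbb E_PH$ within 1 with probability $1-o(1)$. This excludes task ii.

Given an evaluator as in task iii, draw $R$ samples as in Lemma 2 with $\tau=N^{-c}$. With probability $1-o(1)$,
$$\min_j\big(H(x^{(j)})-g(x^{(j)})\big)=\log Z-\log S_g-\log\max_j\frac{Q_g(x^{(j)})}{P(x^{(j)})}=\log Z\pm O(\log N).$$
The left side is computable, which excludes task iii. □

## 4. Learning with Hidden Spins

Theorem 8 needs the energy of a visible configuration to be efficiently computable. We now show that this condition cannot be dropped. The estimator is the classical one obtained by conditioning on a sufficient statistic (Blackwell, 1947), and the entropy argument is of the kind used by Csiszár (1984). Our observation is that the estimator can be written down efficiently as a model with hidden spins.

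**Theorem 11.** *Given $T$ samples from any Ising model $P$ on $N$ spins, we can construct in time $\mathrm{poly}(N,T)$ an Ising model with hidden spins whose visible marginal $Q$ satisfies*
$$\mathbb E\,\mathrm{TV}(P,Q)\le\sqrt{\frac{N(N+1)\log(T+1)}{4T}}+e^{-T}.$$

*Proof.* Write the samples as the rows $u_1,\dots,u_T$ of a $0/1$ matrix, and let $\Gamma_{ij}=\sum_tu_{ti}u_{tj}$ for $i\le j$. The probability of the matrix depends only on $\Gamma$. Given $\Gamma$, the matrix is therefore uniform among those with this statistic. Let $Q_\Gamma$ be the conditional distribution of its first row. Since the rows are independent and play symmetric roles,
$$\mathbb E\,\mathrm{KL}(Q_\Gamma\|P)=I(u_1;\Gamma)\le\frac{I(u_1,\dots,u_T;\Gamma)}T\le\frac{N(N+1)\log(T+1)}{2T}.$$
The inequalities of Pinsker and Jensen bound $\mathbb E\,\mathrm{TV}(P,Q_\Gamma)$ by the first term of the claim.

To represent $Q_\Gamma$, introduce bits $a_{ti}$, and bits $y_{tij}$ for $i<j$. Write $y_{tii}=a_{ti}$, and define
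$$E=\sum_t\sum_{i<j}\big(a_{ti}a_{tj}-2(a_{ti}+a_{tj})y_{tij}+3y_{tij}\big)+\sum_{i\le j}\Big(\sum_ty_{tij}-\Gamma_{ij}\Big)^2 .$$
Each term of the first sum is a nonnegative integer and vanishes exactly when $y_{tij}=a_{ti}a_{tj}$. The zeros of $E$ are thus in bijection with the matrices that have statistic $\Gamma$, and the data provide at least one.

Let $M$ be the total number of bits. Since $E$ is quadratic, the weights $e^{-(M+T)E}$ define an Ising model. It gives $\{E>0\}$ probability at most $2^Me^{-M-T}\le e^{-T}$. Declaring the first row of $a$ visible gives a marginal within $e^{-T}$ of $Q_\Gamma$. □

The hypothesis of Theorem 11 comes with no efficient procedure for sampling or evaluation.

**Concluding Remarks.** Our lower bounds rest on Assumption 4, which fails against quantum algorithms. The proofs use it only through Lemma 6, so other families of sets with the same properties would serve as well. A lattice-based family would be of particular interest. Theorem 10 does not cover width exactly one, and its models have unbounded degree. The threshold for likelihood evaluation from samples at a fixed degree remains open.
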